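# On the lifetime of the growth regime in finite-width infinite-depth residual networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the diffusion that arises as the infinite-depth limit of a ReLU residual network of width $n$, at all times $t\ge0$. Here $t$ measures the total variance of the residual weights. Hayou showed that for $t\le1$ the post-activation norm is a quasi-geometric Brownian motion, and found that it grows on average once $n\ge4$. We prove that this growth is transient and determine how long it lasts. At every width, a single neuron remains active after a finite time, and the Lyapunov exponent is $-1/(2n)$. For large $n$, the log-norm first rises at rate $1/4$, for an asymptotically exponential time with mean equivalent to $2^{n+1}/(\kappa n^2)$, where $0.123<\kappa<0.217$. Our estimates for the path, the mean and the standard deviation hold uniformly over all $t>0$. They place the critical width at $\log_2(\kappa t\log_2t)+o(1)$. We also show that the previously stated formula for the mean is a strict upper bound for every $n\ge2$, and we prove that the change of regime between widths $3$ and $4$ nevertheless holds for $t\le1$.

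## 1 Introduction

Whether a randomly initialized network amplifies or attenuates its input is a basic question in the theory of deep learning. For residual networks (ResNets), the answer depends on how width and depth are scaled. Three lines of work are relevant here.

- *Infinite depth at finite width*: with branches scaled by $1/\sqrt L$, the pre-activations converge to a diffusion as the depth $L$ grows [1, 2, 3]. Correlated weights are treated in [4]. The closest work is that of Hayou [1]. Its Theorem 1 represents the ReLU post-activation norm on $[0,1]$ as a quasi-geometric Brownian motion (Quasi-GBM), states a formula for the mean of its logarithm, and bounds the variance.

- *Infinite width and depth on a bounded time interval*: Hayou and Yang [5] proved convergence to a Gaussian limit at rate $n^{-1/2}+L^{-1/2}$ on $[0,1]$; see also [6]. In this limit the log-norm grows at rate $1/4$.

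- *Unbounded total variance*: Li, Nica and Roy [7] derived a log-Gaussian limit for ResNets with depth proportional to width, conditionally on a conjecture. They observed that fewer than half of the neurons are active (*hypoactivation*), and explained this heuristically by comparison with a time-changed Brownian motion. Kogler, Schwarz and Kittle [8] computed Lyapunov exponents of finite-width leaky ReLU networks without skip connections.

These results leave open how long the growth found in [1, 5] persists at a given width, and what follows it. We make four contributions.

1. For every $n\ge2$, all neurons but one eventually switch off for good, and the norm then decays exponentially (Theorem 1).
2. Our main result extends the Quasi-GBM theorem from $[0,1]$ to $[0,\infty)$. It gives the limiting law and the sharp order of the lifetime of the growth regime, with estimates that are uniform in time (Theorem 2).
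3. We locate the critical width as a function of time, up to $o(1)$ (Corollary 1).
4. We prove strict hypoactivation for all $n\ge2$ and $t>0$. This shows that the mean formula of [1] is not exact. We bound its error and recover the change of regime on $(0,1]$ (Theorem 3).

All proofs are in the appendix.

## 2 The infinite-depth limit

Let $\phi$ be the ReLU function, applied coordinatewise. For $x\in\mathbb R^d\setminus\{0\}$ and $\sigma>0$, consider
$$Y_0=W_{in}x,\qquad Y_l=Y_{l-1}+\frac{\sigma}{\sqrt L}W_l\phi(Y_{l-1}),\qquad l=1,\dots,L,$$
with independent weights $W_{in}^{ij}\sim\mathcal N(0,1/d)$ and $W_l^{ij}\sim\mathcal N(0,1/n)$. By [1, Proposition 1] and Brownian scaling, $Y_{\lfloor sL\rfloor}$ converges in law to $X_{\sigma^2s}$, where
$$dX_t=\frac1{\sqrt n}\|\phi(X_t)\|\,dB_t\tag{1}$$
and $B$ is an $n$-dimensional Brownian motion. The last layer therefore corresponds to $t=\sigma^2$. By homogeneity we may take $X_0\sim\gamma:=\mathcal N(0,I_n)$. We assume $n\ge2$ throughout.

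For $z\in\mathbb R^n$, let $\rho(z)=\|\phi(z)\|$ and let $K(z)$ be the number of positive coordinates. Put
$$K_t=K(X_t),\qquad \Lambda_t=\log\frac{\|\phi(X_t)\|}{\|\phi(X_0)\|},\qquad A_t=\frac1{2n}\int_0^t(K_s-1)_+\,ds.$$
We write $\mathbb P_+$, $\mathbb E_+$ and $\operatorname{Var}_+$ for conditioning on $\{\phi(X_0)\ne0\}$, an event of probability $1-2^{-n}$. Off this event $X$ is constant. We start from the pathwise part of [1, Theorem 1].

**Lemma 1 (Quasi-GBM identity, [1]).** *Under $\mathbb P_+$, the vector $\phi(X_t)$ never vanishes, and there is a real Brownian motion $\hat B$ such that*
$$\Lambda_t=\frac{\hat B_t}{\sqrt n}-\frac t{2n}+A_t,\qquad t\ge0.\tag{2}$$

The difficulty lies in $A_t$, because the coordinates of $X$ interact. A change of clock removes the interaction. The next statement is an exact form of the comparison suggested in [7], obtained from Knight's theorem and the Lamperti transform.

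**Proposition 1.** *On a possibly enlarged space there is a process $Z$ with $Z_0=X_0$, whose coordinates are independent stationary Ornstein–Uhlenbeck (OU) processes with covariance $e^{-|r-r'|/2}$, and which has the following property. Let*
$$\zeta=\inf\{r\ge0:\max_iZ^i_r\le0\},\qquad \mathsf t(r)=\int_0^r\frac{n\,dv}{\rho(Z_v)^2}.$$
*Under $\mathbb P_+$, the map $\mathsf t$ is a bijection from $[0,\zeta)$ onto $[0,\infty)$, and its inverse $\mathsf r$ satisfies*
$$X_t=e^{\mathsf r(t)/2}Z_{\mathsf r(t)},\qquad A_t=\frac12\int_0^{\mathsf r(t)}\frac{K(Z_v)-1}{\rho(Z_v)^2}\,dv.\tag{3}$$

Both statements are proved in Appendix A.

The whole history of the network thus fits in the interval $[0,\zeta)$. The decay rate of the tail of $\zeta$ is the exponent governing the probability that Brownian motion avoids an orthant. Ben-Naim and Krapivsky [9] studied it heuristically and numerically, and Humbert and Raschel [10] proved asymptotic estimates by spectral geometry. We need an asymptotic equivalent that is stable under small shifts of the orthant.

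**Proposition 2.** *For $\epsilon\ge0$ let $\zeta_\epsilon=\inf\{r\ge0:\max_iZ_r^i\le\epsilon\}$. There is $\beta_\epsilon=\beta_\epsilon(n)>0$, nondecreasing in $\epsilon$, such that*
$$(1-2\beta_\epsilon)e^{-\beta_\epsilon r}\le\mathbb P(\zeta_\epsilon>r)\le e^{-\beta_\epsilon r},\qquad r\ge0.\tag{4}$$
*If $n\to\infty$ and $n\epsilon\to0$, then $\beta_\epsilon\sim\kappa n^22^{-n}$. The constant $\kappa$ is given by (7) and (8), and*
$$\frac2{\pi(\pi+2)}\le\kappa\le\frac e{4\pi}.$$

The proof is in Appendix B. Inequality (4) is a diffusion version of a bound of Aldous and Brown [11]. The asymptotics use the double-sum method of Pickands [12]. For a fixed number of processes and a high level, the corresponding problem is treated in [13].

## 3 General width $n\ge2$

### 3.1 Network collapse

By Lemma 1, the post-activations cannot vanish in finite time. The next result shows that they vanish in the limit, and that all but one of them do vanish in finite time. Let
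$$T^*=\sup\{t\ge0:K_t\ge2\},\qquad \sup\emptyset=0.$$

**Theorem 1 (Collapse to one neuron).** *Fix $n\ge2$. Under $\mathbb P_+$, almost surely, $T^*<\infty$ and $X_t$ converges to a point with one zero coordinate and $n-1$ negative coordinates. Moreover $\mathbb E_+A_\infty^2<\infty$, and*
$$\|\phi(X_t)\|=\|\phi(X_0)\|\,e^{A_\infty}\exp\Big(\frac{\hat B_t}{\sqrt n}-\frac t{2n}\Big)\qquad\text{for }t\ge T^*.$$
*As a result, when $t\to\infty$,*
$$\frac{\Lambda_t}t\to-\frac1{2n}\ \text{ a.s.},\qquad \mathbb E_+\Lambda_t=-\frac t{2n}+\mathbb E_+A_\infty+o(1),\qquad \operatorname{Var}_+\Lambda_t\sim\frac tn.$$

The proof is in Appendix D.

### 3.2 Post-activation norm

Theorem 1 gives the slope $-1/(2n)$, while the infinite-width limit gives the slope $1/4$. Our main result shows how the network passes from one to the other. Let $V(s)=1-2se^{-s}-e^{-2s}$.

**Theorem 2 (Quasi-GBM behaviour at all times).** *There are numbers*
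$$\tau_n\sim\frac{2^{n+1}}{\kappa n^2},\qquad\alpha_n\to\frac14,\qquad\delta_n\to0,$$
*a universal constant $C$, and random times $T=T_n$ with $\mathbb P_+(T>t)=(1+O(\tau_n^{-1}))e^{-t/\tau_n}$, such that the following holds for large $n$. All $o(\cdot)$ and $O(\cdot)$ terms refer to $n\to\infty$ and are uniform over $t\in(0,\infty)$.*

*(i) With $\bar t=t\wedge\tau_n$,*
$$\Lambda_t=\frac{\hat B_t}{\sqrt n}-\frac t{2n}+\alpha_n(t\wedge T)+\mathcal R_t,\qquad \mathbb E_+\sup_{s\le t}\mathcal R_s^2\le C\,\frac{\bar t\wedge\bar t^{\,2}}n+\delta_n\frac{\bar t^{\,3}}{\tau_n}.$$

*(ii) The mean satisfies*
$$\mathbb E_+\Lambda_t=(1+o(1))\,\frac{\tau_n}4\big(1-e^{-t/\tau_n}\big)-\frac t{2n}.$$

*(iii) The standard deviation satisfies*
$$(\operatorname{Var}_+\Lambda_t)^{1/2}=(1+o(1))\,\frac{\tau_n}4V(t/\tau_n)^{1/2}+O\big(\sqrt{t/n}\big).$$

*(iv) We have $(T^*-T)/\tau_n\to0$ in probability. In particular, $T^*/\tau_n$ converges in law to a standard exponential variable.*

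The proof is in Appendix E. On the scale $\tau_n$, the log-norm has the shape of a tent. It rises with slope $1/4$ until time $T$, and then falls with slope $-1/(2n)$.

Part (i) identifies the exact range of validity of the infinite-width prediction. Along any sequence $t=t(n)\ge1$, we have $\Lambda_t/t\to1/4$ in probability if and only if $t=o(2^n/n^2)$.

The variance is affected much earlier. Since $V(s)\sim s^3/3$ near $0$, part (iii) gives $\operatorname{Var}_+\Lambda_t=O(t/n)$ for $t=O(\sqrt{\tau_n/n})$. It also shows that this bound fails for $\sqrt{\tau_n/n}\ll t\ll n\tau_n^2$.

### 3.3 Change of regime

**Corollary 1 (Critical width).** *Let $t_n=2^n/(\kappa n)$ and $\delta\in(0,1)$.*

*(a) For large $n$, the mean $\mathbb E_+\Lambda_t$ is positive for all $0<t\le(1-\delta)t_n$ and negative for all $t\ge(1+\delta)t_n$.*

*(b) Let $n_c(t)=\log_2(\kappa t\log_2t)$. For large $t$, the mean $\mathbb E_+\Lambda_t$ is positive for all $n\ge n_c(t)+\delta$ and negative for all $2\le n\le n_c(t)-\delta$.*

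The proof is in Appendix E.

We now return to the interval $[0,1]$. Theorem 1 of [1] states that $\mathbb E_+(\Lambda_t-\Lambda_s)=\lambda_n(t-s)$, where
$$\lambda_n=\frac1{4(1-2^{-n})}-\frac1n.$$
The argument given there uses that $X_t^1$ has a symmetric law. This is not the case for $t>0$, because a neuron slows the diffusion down while it is negative.

**Theorem 3 (Hypoactivation).** *For all $n\ge2$ and $t>0$ we have $\mathbb P(X_t^1>0)<1/2$. As a result,*
$$\mathbb E_+(\Lambda_t-\Lambda_s)<\lambda_n(t-s)\qquad\text{for all }0\le s<t.\tag{5}$$
*For $0<t\le1$ we also have $\mathbb E_+\Lambda_t\ge\lambda_nt-t^2/(9n)$, and $\mathbb E_+\Lambda_t$ is negative for $n\le3$ and positive for $n\ge4$.*

The proof is in Appendix F. The change of regime found in [1] is therefore correct on $(0,1]$, and Corollary 1 describes how it moves at large times.

## 4 Practical implications

**Choice of the width.** For a very deep network with a large branch multiplier $\sigma$, the last layer sits at $t=\sigma^2$. By Theorem 2, collapse to one neuron before that layer is unlikely exactly when $\sigma^2\ll2^n/n^2$. A width logarithmic in $\sigma$ is thus necessary and sufficient to avoid it.

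**A large norm does not rule out collapse.** For $\tau_n\ll t\ll n\tau_n$, with high probability only one neuron is active, and yet $\Lambda_t$ is positive and of order $\tau_n$. The number of active neurons reveals the problem long before the norm becomes small.

**Choice of the activation function.** Any positive leak removes the collapse. Appendix G shows that for leaky ReLU the Lyapunov exponent is zero at $n=2$ and positive for $n\ge3$.

## 5 Conclusion, discussion, and limitations

We have described the post-activation norm of the infinite-depth ReLU ResNet on the whole half-line. The growth regime is metastable, with an asymptotically exponential lifetime of order $2^n/n^2$. After it ends, the norm follows a decaying geometric Brownian motion.

Our results concern one input at initialization, with the limit $L\to\infty$ taken first. We do not quantify the depth needed for a finite network to follow the diffusion up to time $\tau_n$. The $o(1)$ terms in Theorem 2 come without a rate, and we know no closed form for $\kappa$.

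# Appendix

The letters $C,c$ denote positive universal constants, $\Phi$ is the standard normal distribution function, and $\|\cdot\|_p$ is the $L^p$ norm. We write $\beta=\beta_0$. Since $\mathbb E_+\le2\mathbb E$ on nonnegative variables, upper bounds may be proved under $\mathbb P$.

## A Review of stochastic calculus

### A.1 Classical results

**(F1)** [14, Chapter V] Let $M$ be a continuous local martingale in $\mathbb R^n$ with $M_0=0$ and $\langle M^i,M^j\rangle_t=\delta_{ij}u(t)$. Then $M_t=W_{u(t)}$ for a Brownian motion $W$ on a possibly enlarged space.

**(F2)** [14, 15] Points are polar for Brownian motion in dimension at least $2$. The direction of such a motion $W$ is a spherical Brownian motion run with the clock $\int\|W_u\|^{-2}du$. Given the absolute value of a real Brownian motion, the signs of its excursions are independent and symmetric.

**(F3)** [16] The exit time of planar Brownian motion from a wedge of opening $\vartheta$ has finite moments of all orders $p<\pi/(2\vartheta)$.

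**(F4)** [17] The OU semigroup $P_r$ of $Z$ is symmetric on $L^2(\gamma)$. Its Dirichlet form is $\mathcal E(h)=\frac12\int\|\nabla h\|^2d\gamma$ and its spectral gap is $1/2$. The embedding $H^1(\gamma)\subset L^2(\gamma)$ is compact.

**(F5)** [18, Sections 4.4 and 6.2] A $\mu$-symmetric diffusion killed on leaving an open set $D$ is $\mu|_D$-symmetric, and its Dirichlet form is the restriction to $H^1_0(D)$. If $\psi$ is positive and continuous on $D$, then changing time by the inverse of the additive functional $\int\psi$ gives a $\psi\mu|_D$-symmetric process.

### A.2 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* The function $\phi^2$ has a Lipschitz derivative. The Itô–Tanaka formula therefore gives, for $R_t=\rho(X_t)$,
$$dR_t^2=R_t^2\Big(\frac2{\sqrt n}\,d\hat B_t+\frac{K_t}n\,dt\Big).\tag{6}$$
Here $d\hat B_t=e_t\cdot dB_t$, where $e_t=\phi(X_t)/R_t$ if $R_t>0$ and $e_t$ is a fixed unit vector otherwise. By Lévy's theorem, $\hat B$ is a Brownian motion. The linear equation (6) has the unique solution $R_t^2=R_0^2\exp\big(\frac2{\sqrt n}\hat B_t+\frac1n\int_0^t(K_s-2)ds\big)$. ∎

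*Proof of Proposition 1.* Let $u(t)=\frac1n\int_0^tR_s^2ds$. Applying (F1) conditionally on $X_0$, we get $X_t=X_0+W_{u(t)}$ with $W$ independent of $X_0$. Set
$$Z_r=e^{-r/2}(X_0+W_{e^r-1}),\qquad\mathsf r(t)=\log(1+u(t)).$$
Then $Z$ has the stated law and $X_t=e^{\mathsf r(t)/2}Z_{\mathsf r(t)}$. Also $\mathsf r'(t)=\rho(Z_{\mathsf r(t)})^2/n$, which is positive by Lemma 1. Hence $\mathsf r(t)<\zeta$ and $\mathsf t(\mathsf r(t))=t$ for all $t$. Since $\mathsf t$ is finite on $[0,\zeta)$, this forces $\mathsf r(\infty)=\zeta$. The formula for $A_t$ is a change of variables. ∎

The formula for $Z$ also shows that, for fixed $W$, the time $\zeta$ is nondecreasing in each coordinate of $Z_0$.

## B Proof of Proposition 2

**Step 1: the exponential bounds.** Let $U_\epsilon=\{z:\max_iz^i>\epsilon\}$, and let $\beta_\epsilon$ be the infimum of $\mathcal E(h)$ over $h\in H_0^1(U_\epsilon,\gamma)$ with $\|h\|_2=1$. It is nondecreasing in $\epsilon$. By (F4) it is attained at some $h$. It is positive, because $h$ vanishes off $U_\epsilon$ and so is not constant.

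If $Q_r$ denotes the killed semigroup, then $\mathbb P(\zeta_\epsilon>r)=\langle1,Q_r1\rangle$. By the spectral theorem, this lies between $(\int h\,d\gamma)^2e^{-\beta_\epsilon r}$ and $e^{-\beta_\epsilon r}$. The spectral gap gives $1-(\int h\,d\gamma)^2\le2\beta_\epsilon$, which proves (4).

**Step 2: short windows.** Assume $n\epsilon\to0$. Put $\ell=n\sqrt{2/\pi}$ and fix $S>0$. Let $\mu$ be the $\sigma$-finite law on $C[0,S]$ of Brownian motion started from Lebesgue measure, and let $\Gamma=\{\omega:\min\omega\le0<\max\omega\}$. The expected maximum of Brownian motion on $[0,S]$ is $\sqrt{2S/\pi}$, so
$$\mu(\omega(0)\le0<\max\omega)=\sqrt{2S/\pi},\qquad\mu(\Gamma)=2\sqrt{2S/\pi}.$$
Let $\Gamma_k\subset\Gamma^k$ be the set of $k$-tuples of paths that are simultaneously nonpositive at some time. Define
$$\mathcal H(S)=e^{-\sqrt{2S/\pi}}\sum_{k\ge0}\frac{\mu^{\otimes k}(\Gamma_k)}{k!},\tag{7}$$
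where the term $k=0$ of the sum is $1$.

Let $\mathbf P_n$ be the law of $\omega(s)=\ell(Z^1_{s/\ell^2}-\epsilon)$, $s\le S$. Write $\delta=S/\ell^2$ and $z_v=\epsilon+\omega(\ell^2v)/\ell$. Since $\ell\sqrt{2\pi}=2n$, Girsanov's theorem gives
$$2n\frac{d\mathbf P_n}{d\mu}=\exp\Big(\frac\delta4-\frac{z_0^2+z_\delta^2}4-\frac18\int_0^\delta z_v^2\,dv\Big).$$
This density is at most $e^{\delta/4}$ and tends to $1$ pointwise. Consequently $p_n=\mathbf P_n(\max\omega\le0)$ satisfies
$$2p_n=2\Phi(\epsilon)-\frac{\sqrt{2S/\pi}+o(1)}n=1-\frac{\sqrt{2S/\pi}+o(1)}n.$$
We decompose according to the number $k$ of coordinates that exceed $\epsilon$ somewhere in the window. This gives
$$2^n\,\mathbb P(\zeta_\epsilon\le S/\ell^2)=\sum_{k=0}^n\binom nkn^{-k}(2p_n)^{n-k}(2n\mathbf P_n)^{\otimes k}(\Gamma_k)\longrightarrow\mathcal H(S).$$
The convergence is dominated, since for large $n$ the $k$th term is at most $(2\mu(\Gamma))^k/k!$.

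**Step 3: the double sum.** Fix $w>0$, and let $F_j$ be the event that $Z$ visits $U_\epsilon^c$ during the cell $[j/\ell^2,(j+1)/\ell^2]$. We have
$$\mathbb P(Z_0^1\le0,Z_r^1\le0)=\frac{q(r)}2,\qquad q(r)=1-\frac1\pi\arccos e^{-r/2},$$
and $q(r)\le1-c_w\sqrt r$ on $[0,w]$ for some $c_w>0$.

A given coordinate crosses the level $\epsilon$ in a given cell with probability at most $C/n$, by Step 2. It starts the cell in $(0,\epsilon]$ with probability $o(1/n)$. On $F_0\cap F_j$, every coordinate visits $(-\infty,\epsilon]$ in both cells. By independence, for large $n$ and $j\le w\ell^2$,
$$\mathbb P(F_0\cap F_j)\le\Big(\frac{q(j/\ell^2)}2+\frac Cn\Big)^n\le C2^{-n}e^{-c_w'\sqrt j}.$$

For an integer $S$, group the cells into $N=\lfloor w\ell^2/S\rfloor$ consecutive blocks of $S$ cells. At most $Nj$ pairs of cells at distance $j$ lie in different blocks. The union bound, Bonferroni's inequality and Step 2 give, for all integers $S,S'\ge1$,
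$$\frac{\mathcal H(S)-C_w}S\le\liminf_n\frac{2^n\mathbb P(\zeta_\epsilon\le w)}{w\ell^2}\le\limsup_n\frac{2^n\mathbb P(\zeta_\epsilon\le w)}{w\ell^2}\le\frac{\mathcal H(S')}{S'}.$$
It follows that the limit over integers
$$\kappa=\frac2\pi\lim_{S\to\infty}\frac{\mathcal H(S)}S\tag{8}$$
exists and is finite, and that $2^nn^{-2}\mathbb P(\zeta_\epsilon\le w)\to\kappa w$. On the other hand, (4) gives
$$1-e^{-\beta_\epsilon w}\le\mathbb P(\zeta_\epsilon\le w)\le\beta_\epsilon(w+2).\tag{9}$$
So every limit point of $2^nn^{-2}\beta_\epsilon$ lies in $[\kappa w/(w+2),\kappa]$. Letting $w\to\infty$ shows that $2^nn^{-2}\beta_\epsilon\to\kappa$.

**Step 4: the upper bound on $\kappa$.** Take $h(z)=1-\exp\big(-\frac n{\sqrt{2\pi}}\sum_i\phi(z^i)\big)$. It lies in $H_0^1(U_0,\gamma)$, and $\|h\|_2\to1$. With $p=\int_0^\infty e^{-2ny/\sqrt{2\pi}}\,d\Phi(y)\le\frac1{2n}$, we have
$$\mathcal E(h)=\frac{n^2}{4\pi}\,np\Big(\frac12+p\Big)^{n-1}\le\frac e{4\pi}n^22^{-n}.$$

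**Step 5: the lower bound on $\kappa$.** Let $h$ be the minimizer of Step 1 for $\epsilon=0$. Let $g$ be the indicator of $\{-\eta<\max_iz^i\le0\}$, normalized so that $\int g\,d\gamma=1$, and put $k_\eta(r)=\langle g,P_rg\rangle$. Since $hg=0$, the Cauchy–Schwarz inequality in the spectral decomposition of $P_r$ gives
$$1-2\beta\le\langle h,g-1\rangle^2\le\beta\int_0^\infty(k_\eta(r)-1)\,dr\le\beta\Big(\int_0^1k_\eta(r)\,dr+2k_\eta(1)\Big).$$
The last step uses the spectral gap.

Let $G_r(a,b)=\mathbb P(Z_0^1\le a,Z_r^1\le b)$. The pair $(\max_iZ_0^i,\max_iZ^i_r)$ has density $\partial_a\partial_b(G_r^n)$. For fixed $n$, this density is $O(r^{-1/2})$ uniformly in $a,b$, for $r\le1$. At the origin,
$$G_r=\frac q2,\qquad\partial_aG_r=\partial_bG_r=\frac1{2\sqrt{2\pi}},\qquad\partial_a\partial_bG_r=\frac1{2\pi\sqrt{1-e^{-r}}}.$$
The density of $\max_iZ_0^i$ at $0$ is $n2^{1-n}/\sqrt{2\pi}$. By dominated convergence as $\eta\to0$, we may replace $k_\eta$ by its limit $k$, where
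$$2^{-n}k(r)=\frac{q(r)^{n-1}}{2n\sqrt{1-e^{-r}}}+\frac{n-1}{4n}\,q(r)^{n-2}.$$
Substitute $r=s/n^2$. Since $q(s/n^2)^n\to e^{-\sqrt s/\pi}$ and $q(r)\le1-c\sqrt r$ on $[0,1]$, dominated convergence gives
$$n^22^{-n}\int_0^1k(r)\,dr\longrightarrow\int_0^\infty\Big(\frac1{2\sqrt s}+\frac14\Big)e^{-\sqrt s/\pi}ds=\frac{\pi(\pi+2)}2.$$
Also $n^22^{-n}k(1)\to0$. Hence $\kappa\ge2/(\pi(\pi+2))$. ∎

## C Some technical results for the proofs

### C.1 Time spent near the edges of the orthant

The integrand $(K-1)/\rho^2$ in (3) is not $\gamma$-integrable on $\{K=2\}$. The next lemma shows that killing at $\zeta$ compensates for this. Define
$$I_\nu(\eta)=\int_0^\zeta\rho(Z_v)^{-\nu}\,\mathbf 1\{K(Z_v)\ge2,\ \rho(Z_v)\le\eta\}\,dv.$$

**Lemma 2.** *For $n\ge2$ and $0<\eta\le1/n$,*
$$\mathbb EI_2(\eta)\le Cn^{1/2}\eta^{1/8},\qquad\mathbb EI_2(\eta)^2\le Cn^4\beta^{-3/2}.$$

*Proof.* By Proposition 2, $cn^22^{-n}\le\beta\le C$ for all $n$. By symmetry of the killed semigroup, $\mathbb E\int_0^\zeta g(Z_v)dv=\int g(z)\,\mathbb E_z\zeta\,\gamma(dz)$ for $g\ge0$.

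Suppose $K(z)\ge2$ and $\rho(z)\le\eta$. The two largest coordinates of $z$ form a vector $y\in(0,\infty)^2$ with $\|y\|\le\rho(z)$, and the other coordinates are at most $\|y\|$. Hence
$$\mathbb EI_\nu(\eta)\le n^2\int_{y\in(0,\infty)^2,\ \|y\|\le\eta}\|y\|^{-\nu}\,\Phi(\|y\|)^{n-2}\,\mathbb E^y\zeta\;dy.\tag{10}$$
Under $\mathbb P^y$, the first two coordinates start at $y$. The others start from independent standard Gaussians conditioned to be at most $s:=\|y\|$. Note that $\Phi(s)^{n-2}\le C2^{-n}$, because $s\le1/n$.

By monotonicity of $\zeta$ in the starting point and by (4),
$$\mathbb E^y\zeta^2\le\mathbb E[\zeta^2\mid Z_0^1\ge1,Z_0^2\ge1]\le C\beta^{-2}.$$
If $\zeta>s$, then one of the following two events occurs.

- *The first two coordinates have not reached the negative quadrant by time $s$.* Let $\upsilon$ be the hitting time of that quadrant by planar Brownian motion started at $(1,1)$. By monotonicity, scaling and $\log(1+u)\le u$, this event has probability at most $\mathbb P(s^2\upsilon>s)\le s^{1/4}\mathbb E\upsilon^{1/4}$. The moment is finite by (F3) with $\vartheta=3\pi/2$.
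- *Another coordinate is positive at some time in $[0,s]$.* Each has a bounded initial density supported on $(-\infty,s]$, and $\mathbb E\max_{u\le e^s-1}W^i_u\le C\sqrt s$. So this event has probability at most $Cn\sqrt s$.

Thus $\mathbb P^y(\zeta>s)\le Cns^{1/4}$, and Cauchy–Schwarz gives $\mathbb E^y\zeta\le C\beta^{-1}n^{1/2}s^{1/8}$. Inserting this in (10), we obtain
$$\mathbb EI_\nu(\eta)\le Cn^{1/2}\eta^{17/8-\nu}\qquad\text{for }\nu\in\{2,\tfrac{53}{25}\}.$$
The case $\nu=2$ is the first claim.

Now take $\nu=49/25$ and $J=\int_0^1\|(Z_v^1,Z_v^2)\|^{-\nu}dv$. Since $\nu<2$, we have $\sup_z\mathbb E_z\|(Z^1_v,Z^2_v)\|^{-\nu}\le Cv^{-\nu/2}$ for $v\le1$, and so $\sup_z\mathbb E_zJ\le C$. Kac's moment formula, that is, repeated use of the Markov property, gives $\mathbb EJ^6\le6!\,C^6$. Summing over pairs of coordinates and over unit time intervals,
$$\|I_{49/25}(\eta)\|_3\le n^2\sum_{m\ge0}\|J\|_6\,\mathbb P(\zeta>m)^{1/6}\le Cn^2/\beta.$$
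Finally, Hölder's inequality gives $I_2\le I_{53/25}^{1/4}I_{49/25}^{3/4}$. Therefore
$$\mathbb EI_2^2\le(\mathbb EI_{53/25})^{1/2}(\mathbb EI_{49/25}^3)^{1/2}\le Cn^4\beta^{-3/2}.\qquad∎$$

### C.2 A maximal inequality

We use the standard martingale approximation of additive functionals; see [19].

**Lemma 3.** *If $g\in L^2(\gamma)$ has mean zero, then for all $w>0$,*
$$\mathbb E\sup_{r\le w}\Big(\int_0^rg(Z_v)\,dv\Big)^2\le C(w\wedge w^2)\|g\|_2^2.$$

*Proof.* For $w\le1$, use Cauchy–Schwarz. It remains to treat integers $w$. Let $h=\int_0^\infty P_rg\,dr$, so that $\|h\|_2\le2\|g\|_2$. Then $N_r=h(Z_r)-h(Z_0)+\int_0^rg(Z_v)dv$ is a martingale with stationary increments, and $\|N_1\|_2\le5\|g\|_2$. We have
$$\sup_{r\le w}\Big|\int_0^rg(Z_v)\,dv\Big|\le\max_{k\le w}|N_k|+2\max_{k\le w}|h(Z_k)|+\max_{k<w}\int_k^{k+1}|g(Z_v)|\,dv,$$
with $k$ ranging over integers. Apply Doob's inequality to the first maximum, and bound the square of each of the others by the corresponding sum of squares. ∎

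## D Proof of Theorem 1

By (4), $\zeta<\infty$ almost surely. Proposition 1 then gives $X_t\to e^{\zeta/2}Z_\zeta$. Under $\mathbb P_+$, continuity gives $\max_iZ^i_\zeta=0$. By (F2), no two coordinates of $Z$ ever vanish together. So $n-1$ coordinates of the limit are negative, and $T^*<\infty$.

Since $A_t=A_\infty$ for $t\ge T^*$, the formula for the norm follows from (2). Splitting the integral in (3) according to whether $\rho>1/n$, we get $A_\infty\le n^3\zeta+nI_2(1/n)$. This is square integrable by (4) and Lemma 2. The three limits now follow from (2) and $0\le A_t\uparrow A_\infty$. ∎

## E Proofs of Theorem 2 and Corollary 1

Throughout this section, $n$ is large and $\epsilon=n^{-30}$.

**Step 1: definitions.** Let
$$g_1=\frac n{\rho^2}\,\mathbf 1\{\rho>\epsilon\},\qquad g_2=\frac{K-1}{\rho^2}\,\mathbf 1\{\rho>\epsilon\},\qquad m_i=\int g_i\,d\gamma.$$
Under $\gamma$, both $K$ and $\rho^2$ are sums of $n$ i.i.d. variables of mean $1/2$ with all moments finite. On $\{\rho^2\ge n/4\}$,
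$$|g_1-2|+|g_2-1|\le\frac Cn\big(1+|K-n/2|+|\rho^2-n/2|\big).$$
The complementary event has probability at most $e^{-cn}$ by Chernoff's bound, and $0\le g_i\le n^{61}$ everywhere. Hence
$$\|g_1-2\|_4+\|g_2-1\|_4\le Cn^{-1/2}.\tag{11}$$
In particular $m_1\to2$ and $m_2\to1$. We define
$$T=m_1\zeta,\qquad\tau_n=\frac{m_1}\beta,\qquad\alpha_n=\frac{m_2}{2m_1},\qquad\mathcal R_t=A_t-\alpha_n(t\wedge T).$$
The statements about $\tau_n$ and the tail of $T$ follow from Proposition 2 and $2^{-n}=O(\beta)$. The decomposition in (i) is (2).

Next put
$$M_w=\sum_{i=1}^2\sup_{r\le w}\Big|\int_0^r(g_i(Z_v)-m_i)\,dv\Big|,\qquad I=nI_2(\epsilon),\qquad \Xi=I+\zeta-\zeta_\epsilon.$$
Lemmas 2 and 3, together with (11), give
$$\mathbb EM_w^2\le C\frac{w\wedge w^2}n,\qquad\mathbb EI\le\frac Cn,\qquad\mathbb EI^2=o(\tau_n^2).\tag{12}$$

**Step 2: a pathwise bound.** Fix $s\ge0$ and write $r=\mathsf r(s)<\zeta$. Before time $\zeta_\epsilon$ we have $\rho(Z)>\epsilon$. So (3) gives
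$$|A_s-\alpha_nm_1r|\le M_r+I\,\mathbf 1\{r>\zeta_\epsilon\}.$$
We compare $m_1r$ with $s\wedge T$ in two cases.

- If $r\le\zeta_\epsilon$, then $s=\int_0^rg_1(Z_v)dv$. Since $m_1r\le T$, we get $|s\wedge T-m_1r|\le M_r$.
- If $r>\zeta_\epsilon$, then $s\ge\mathsf t(\zeta_\epsilon)\ge m_1\zeta_\epsilon-M_r$. Both $s\wedge T$ and $m_1r$ then lie in $[m_1\zeta_\epsilon-M_r,\ m_1\zeta]$.

In both cases,
$$|\mathcal R_s|\le C\big(M_{\mathsf r(s)}+\Xi\,\mathbf 1\{\mathsf r(s)>\zeta_\epsilon\}\big).\tag{13}$$

We also have $|\mathcal R_s|\le s/2$, because $A_s$ and $\alpha_n(s\wedge T)$ both lie in $[0,s/2]$. If $\mathsf r(t)>t$, then $t\ge\mathsf t(t)\ge m_1t-M_t$, and so $M_t\ge t/2$. Using the bound $s/2$ in that case, and both bounds when $\mathsf r(t)\le t$, we find
$$\sup_{s\le t}|\mathcal R_s|\le C\big(M_t+(\Xi\wedge t)\,\mathbf 1\{\zeta_\epsilon<t\}\big).\tag{14}$$

**Step 3: proof of (i).** We distinguish three ranges of $t$. In the first two we use (14), whose first term is controlled by (12).

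*Case $t\le n$.* By (9),
$$\mathbb E[(\Xi\wedge t)^2;\zeta_\epsilon<t]\le t^2\beta_\epsilon(n+2)\le C(t\wedge t^2)/n.$$

*Case $n\le t\le\tau_n$.* First, $\mathbb E(I\wedge t)^2\le t\,\mathbb EI\le Ct/n$. Second, (4) gives $\mathbb P(\zeta_\epsilon\le v<\zeta)\le2\beta_\epsilon+(\beta_\epsilon-\beta)v$. Therefore
$$\mathbb E\big[((\zeta-\zeta_\epsilon)\wedge t)^2;\zeta_\epsilon<t\big]\le t\int_0^{2t}\mathbb P(\zeta_\epsilon\le v<\zeta)\,dv\le4t^3\Big(\frac{\beta_\epsilon}n+\beta_\epsilon-\beta\Big).$$
The last bracket is $o(1/\tau_n)$, because $\beta_\epsilon\sim\beta$ by Proposition 2.

*Case $t\ge\tau_n$.* By (13), $\sup_{s\ge0}|\mathcal R_s|\le C(M_\zeta+\Xi)$. The inequalities of Minkowski and Hölder, with (4) and (11), give
$$\|M_\zeta\|_2\le Cn^{-1/2}\int_0^\infty\mathbb P(\zeta>v)^{1/4}dv=o(\tau_n).$$
Since $0\le\zeta_\epsilon\le\zeta$, (4) also gives
$$\mathbb E(\zeta-\zeta_\epsilon)^2\le\mathbb E\zeta^2-\mathbb E\zeta_\epsilon^2\le\frac2{\beta^2}-\frac{2(1-2\beta_\epsilon)}{\beta_\epsilon^2}=o(\tau_n^2).$$
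Together with (12), this shows that $\mathbb E_+\sup_{s\ge0}\mathcal R_s^2=o(\tau_n^2)$, which completes (i).

**Step 4: proof of (ii) and (iii).** By the tail estimate for $T$, the first two moments of $t\wedge T$ agree with those obtained from an exponential variable of mean $\tau_n$, up to factors $1+O(1/\tau_n)$. Thus
$$\mathbb E_+(t\wedge T)=(1+o(1))\tau_n(1-e^{-t/\tau_n}),\qquad\operatorname{Var}_+(t\wedge T)=\tau_n^2V(t/\tau_n)+O(\bar t^{\,2}/\tau_n).$$
We have $\tau_n(1-e^{-t/\tau_n})\asymp\bar t$, and $\mathbb E_+|\mathcal R_t|=o(\bar t)$ by (i). This proves (ii).

Similarly, $\tau_n^2V(t/\tau_n)\asymp\bar t^{\,3}/\tau_n$. The error $\bar t^{\,2}/\tau_n$ is negligible relative to this when $t\ge n$, and it is $O(t/n)$ when $t\le n$. By (i), the $L^2$ norm of $\hat B_t/\sqrt n+\mathcal R_t$ is $O(\sqrt{t/n})+o\big((\bar t^{\,3}/\tau_n)^{1/2}\big)$. The triangle inequality for standard deviations proves (iii).

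**Step 5: proof of (iv).** Since $A_{T^*}=A_\infty$, we have $\alpha_n(T-T^*)_+\le2\sup_s|\mathcal R_s|$. This is $o(\tau_n)$ in probability.

For the other direction, let $\zeta'$ be the first time $r\ge\zeta_\epsilon$ at which two coordinates of $Z$ are nonnegative. If $\zeta'\ge\zeta$, then $T^*\le\mathsf t(\zeta_\epsilon)\le T+M_\zeta$. It therefore suffices to prove that $\mathbb P(\zeta'<\zeta)\to0$. Put $\xi=\max_iZ^i_{\zeta'}$.

If $\zeta'=\zeta_\epsilon$, then $\xi\le\epsilon$. If $\zeta_\epsilon<\zeta'<\zeta$, then exactly one coordinate is nonnegative at time $\zeta_\epsilon$. It stays positive up to $\zeta'$, where it equals $\xi$. An OU process started in $(0,\epsilon]$ and stopped at zero is a nonnegative supermartingale. Hence
$$\mathbb P(\zeta'<\zeta,\ \xi>\sqrt\epsilon)\le\sqrt\epsilon.$$

Now start $Z$ at a point $z$ whose largest coordinate is $\xi\in(0,\sqrt\epsilon]$ and whose second largest is nonnegative. For each $v\in(0,\xi^2]$, the following three events are independent, and each has probability at least $c$:

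- the first of these coordinates stays in $(0,2\xi)$ during $[0,\xi^2]$, by Brownian scaling;
- the second lies in $(0,2\xi)$ at time $v$, since it is Gaussian with mean in $[0,\xi]$ and variance at most $\xi^2$;
- the remaining coordinates satisfy $\sum_i\phi(Z_v^i)^2\le4n\xi^2$, by Markov's inequality, since each term has mean at most $2\xi^2$.

On their intersection, $v<\zeta$, $K(Z_v)\ge2$ and $\rho(Z_v)^2\le8n\xi^2$. With $\eta=3\sqrt{n\epsilon}$, integration over $v$ gives $\mathbb E_zI_2(\eta)\ge c/n$. The strong Markov property at $\zeta'$ and Lemma 2 yield
$$\mathbb P(\zeta'<\zeta,\ \xi\le\sqrt\epsilon)\le Cn\,\mathbb EI_2(\eta)\le Cn^{3/2-29/16}\longrightarrow0.\qquad∎$$

*Proof of Corollary 1.* With $s=t/\tau_n$, part (ii) reads
$$\frac{\mathbb E_+\Lambda_t}t=(1+o(1))\frac{1-e^{-s}}{4s}-\frac1{2n},$$
uniformly in $s>0$. The function $(1-e^{-s})/s$ is decreasing, and $t_n/\tau_n\sim n/2$. This proves (a).

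The function $y\mapsto2^y/(\kappa y)$ increases on $[2,\infty)$, and at $y=n_c(t)\pm\delta$ it is equivalent to $2^{\pm\delta}t$. So (a) implies (b) for all widths above a fixed one. Theorem 1 covers the finitely many remaining widths. ∎

## F Proof of Theorem 3

**Step 1: strict hypoactivation.** Enumerate the components of $\{r\ge0:Z_r^1\ne0\}$ measurably with respect to $|Z^1|$. Denote their endpoints by $u_k<v_k$ for $k\ge0$, with $u_0=0$. Let $\varepsilon_k$ be the sign of $Z^1$ on the $k$th component. By (F2) and the symmetry of $Z_0^1$, these signs are independent and symmetric given $(|Z^1|,Z^2,\dots,Z^n)$.

Regard $\mathsf t$ as a nondecreasing map from $[0,\infty)$ to $[0,\infty]$. The events $E_k=\{\mathsf t(u_k)<t<\mathsf t(v_k)\}$ are disjoint. By Proposition 1, almost surely,
$$\{X_t^1>0\}=\bigcup_k\big(E_k\cap\{\varepsilon_k=+\}\big).$$
This also holds when $\phi(X_0)=0$, since then only $E_0$ occurs and $\varepsilon_0=-$.

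Let $\Sigma_v=\sum_{j\ge2}\phi(Z_v^j)^2$. Then $\mathsf t(v_k)=\mathsf t(u_k)+\Delta_k^{\varepsilon_k}$, where
$$\Delta_k^+=\int_{u_k}^{v_k}\frac{n\,dv}{|Z_v^1|^2+\Sigma_v}\ \le\ \Delta_k^-=\int_{u_k}^{v_k}\frac{n\,dv}{\Sigma_v}.$$
The triple $(\mathsf t(u_k),\Delta_k^+,\Delta_k^-)$ is independent of $\varepsilon_k$. Hence $\mathbb P(E_k,\varepsilon_k=-)\ge\mathbb P(E_k,\varepsilon_k=+)$ for every $k$. For $k=0$ the difference equals $\frac12\mathbb P(\Delta_0^+\le t<\Delta_0^-)$. Summing over $k$,
$$1\ge2\,\mathbb P(X_t^1>0)+\tfrac12\mathbb P(\Delta_0^+\le t<\Delta_0^-).$$

Consider the event on which $Z_0^j<0$ for all $j\ge2$, $|Z^1|>1$ on $[0,\frac t{2n}]$, $Z^2>1$ on $[\frac t{2n},\frac tn]$, and $v_0<\frac tn$. It has positive probability, and on it $\Delta_0^+\le t$ and $\Delta_0^-=\infty$. Thus $\mathbb P(X_t^1>0)<1/2$.

By exchangeability, $\mathbb EK_t<n/2$. Since $K_t=0$ when $\phi(X_0)=0$, equation (2) gives
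$$\lambda_nt-\mathbb E_+\Lambda_t=\frac1{2n(1-2^{-n})}\int_0^t\Big(\frac n2-\mathbb EK_s\Big)ds.\tag{15}$$
The integrand is positive for $s>0$, which proves (5).

**Step 2: the size of the defect.** On the unit sphere, with uniform probability $d\theta$, set
$$a(\theta)=\rho(\theta)^2,\qquad b(\theta)=\frac{K(\theta)}n-a(\theta),\qquad D=\{a>0\}.$$
By (F1) and (F2), the direction $\Theta_t=X_t/\|X_t\|$ is a spherical Brownian motion run with the clock $\frac1n\int_0^ta(\Theta_s)ds$. If it starts in $D$, it stays there by Lemma 1. By (F5), its semigroup $\Pi_t$ on $D$ is symmetric with respect to $a^{-1}d\theta$.

Itô's formula for $R_t^2/\|X_t\|^2$, using (1) and (6), shows that $a(\Theta_t)$ has drift $(ab)(\Theta_t)$. Hence
$$\Pi_ta=a+\int_0^t\Pi_s(ab)\,ds.\tag{16}$$
Since $b=0$ when $K=n$, we have $b\le(n-1)/n$. Gronwall's lemma gives $\Pi_ta\le e^{(n-1)t/n}a$. For bounded $\psi$, symmetry gives
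$$\mathbb E[\psi(\Theta_t);K_0\ge1]=\int_D\Pi_t\psi\,d\theta=\int_D\psi\,\frac{\Pi_ta}a\,d\theta.$$

We use this identity twice. With $\psi=(K-n/2)^2$, it gives
$$\mathbb E\big[(K_t-n/2)^2;K_0\ge1\big]\le e^{(n-1)t/n}\,\frac n4(1-n2^{-n}).$$
With $\psi=K-n/2$, we insert (16) and use symmetry once more. This gives
$$\mathbb EK_t-\frac n2=\int_0^t\mathbb E\big[b(\Theta_0)(K_s-n/2);K_0\ge1\big]\,ds.$$

Given $K_0=k$ with $0<k<n$, the variable $a(\Theta_0)$ has law $\mathrm{Beta}(\frac k2,\frac{n-k}2)$. Its mean is $\frac kn$ and its variance is $\frac2{n+2}\frac kn(1-\frac kn)$. Therefore $\mathbb Eb(\Theta_0)^2=\frac{n-1}{2n(n+2)}$. Cauchy–Schwarz and (15) now yield
$$\lambda_nt-\mathbb E_+\Lambda_t\le\frac1{2n(1-2^{-n})}\sqrt{\frac{(n-1)(1-n2^{-n})}{8(n+2)}}\int_0^t(t-s)\,e^{\frac{(n-1)s}{2n}}\,ds.\tag{17}$$

**Step 3: the sign on $(0,1]$.** For $t\le1$, the integral in (17) is at most $4(e^{1/2}-\frac32)t^2<0.6\,t^2$. Also $1-n2^{-n}\le(1-2^{-n})^2$. The right side of (17) is therefore at most $0.6\,t^2/(2n\sqrt8)\le t^2/(9n)$.

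- For $n\le3$, we have $\lambda_n<0$, and (5) shows that the mean is negative.
- For $n\ge5$, we have $\lambda_n-\frac1{9n}>\frac14-\frac{10}{9n}>0$, so the mean is positive.
- For $n=4$, we have $\lambda_4=1/60$, and the prefactor in (17) equals $\sqrt3/60$. The integral is at most $\frac{64}9(e^{3/8}-\frac{11}8)t^2<0.57\,t^2$. Since $0.57\sqrt3<1$, the mean is positive. ∎

## G Piece-wise linear activation functions

**Proposition 3.** *Let $X$ solve (1) with $\phi(z)=\max(z,\alpha z)$, where $0<\alpha\le1$. Almost surely, $\Lambda_t/t$ converges to $0$ if $n=2$, and to $\big(2n\int\|\phi\|^{-2}d\gamma\big)^{-1}>0$ if $n\ge3$.*

*Proof.* The construction of Appendix A.2 applies. Now $\phi(Z)$ never vanishes, by (F2), so $\mathsf r(t)\to\infty$. The ratio $\|\phi(X_t)\|/\|X_t\|$ stays in $[\alpha,1]$. Itô's formula and the change of clock give
$$\log\frac{\|X_t\|}{\|X_0\|}=N_t+\frac{n-2}2\int_0^{\mathsf r(t)}\frac{dv}{\|Z_v\|^2},\qquad t=\int_0^{\mathsf r(t)}\frac{n\,dv}{\|\phi(Z_v)\|^2},$$
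where $N$ is a continuous martingale with $\langle N\rangle_t\le t/n$. Thus $N_t/t\to0$ almost surely, which settles the case $n=2$. For $n\ge3$, apply the ergodic theorem to both integrals and use $\int\|z\|^{-2}\gamma(dz)=1/(n-2)$. ∎
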